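\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,tcolorbox}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Pf}{(\star_{\mathrm f})}
\newcommand{\Pc}{(\star_{\mathrm c})}
\newcommand{\Pa}{(\star_{\mathrm a})}

\begin{document}
\title[PoS trading on arbitrary horizons]{Mean field equilibria of Proof of Stake trading on arbitrary time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Tang's mean field model of Proof of Stake (PoS) miners who trade on a centralized exchange with linear price impact. The model was known to be well-posed on short horizons, during which no miner runs out of tokens. We treat arbitrary finite horizons. Equilibria are required to have positive total stake and nonnegative expected price, and individual stakes are not capped. If the inverse marginal transaction cost is Lipschitz, we prove that an equilibrium exists, and that for a positive issuance rate one also exists when short positions are banned. For quadratic costs, the equilibrium without the ban is unique. Our main result concerns miners who leave when their stake reaches zero. If costs are quadratic, discounted issuance is positive and nonincreasing, and the initial price does not exceed the price impact of selling the whole initial stake, then there is exactly one equilibrium, however that stake is distributed. Examples show that neither the condition on the costs nor that on the price can simply be dropped. We also give an explicit condition under which the terminal staking profile is more concentrated than the initial one.
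\end{abstract}

\maketitle

\section{Introduction}
\label{sc1}

In a Proof of Stake (PoS) blockchain, new tokens are paid to the miners in proportion to the tokens they have staked. Without trading, the miners' shares are martingales \cite{RS21}, so the protocol favors neither large nor small miners on average. Tokens are traded, however, and mostly on centralized exchanges. Purchases by the miners raise the token price and dilute the staking yield, and both effects feed back into each miner's decision.

Building on \cite{Tangsuv,TY23}, Tang \cite{Tang26} described this feedback by a mean field game with the price impact of Almgren and Chriss \cite{AC01}. His main result \cite[Theorem 3.1]{Tang26} gives a unique equilibrium in a ball of trading rates, provided that the inverse marginal transaction cost is Lipschitz and the horizon $T$ is small. Smallness is used twice: it makes the fixed-point map a contraction, and it keeps all stakes away from the boundary, so that the boundary conditions can be discarded. Well-posedness for all time, and the long-time behavior of the staking ratio and of the staking profile, are left open there. The only further result that we know of is reported in \cite[Section 5]{Tang26} as a private communication with P.~Y.~Zhang. It concerns a penalized approximation with quadratic costs, uses the method of \cite{MM24}, and again bounds $T$ from above.

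In this paper the horizon is arbitrary. We consider equilibria with positive total stake and nonnegative expected price, and prove the following.
\begin{itemize}[itemsep=3pt]
\item
The fixed-point equation of \cite{Tang26} has a solution for every $T$ under the cost assumption made there, and the solution is unique for quadratic costs (Theorem \ref{thm:exist}). If issuance is positive, existence also holds with short positions banned. The Lipschitz assumption is not needed when the initial price is below the price impact of selling the whole initial stake. This covers the quartic and octic costs simulated in \cite{Tang26}.
\item
Suppose that costs are quadratic, discounted issuance is positive and nonincreasing, and the initial price is at most the price impact just mentioned. Then the problem in which miners exit at zero has exactly one equilibrium, for every $T$ and every distribution of the initial stake (Theorem \ref{thm:main}). All the supply schedules and prices simulated in \cite{Tang26} meet these conditions.
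\item
In the latter setting, the number of unstaked tokens is bounded independently of $T$. Under an explicit further condition, the terminal profile is more concentrated than the initial one. For the baseline parameters of \cite{Tang26}, where decentralization is observed with $T=2$, this happens for every $T\ge 12$ (Corollaries \ref{cor:Z} and \ref{cor:HHI}).
\item
Uniqueness can fail for a non-quadratic cost allowed in \cite{Tang26}. Without the condition on the price, the problem with exit can have no equilibrium (Propositions \ref{prop:two} and \ref{prop:none}).
\end{itemize}
As in the fixed-point problem solved in \cite{Tang26}, we do not impose that an individual stake stay below the total supply. Corollary \ref{cor:Z} gives conditions, independent of $T$, under which it does.

The closest works in method are those of Graewe, Horst and Sircar \cite{GHS22} on exhaustible resources, and of Fu, Hager and Horst \cite{FHH24} on liquidation with drop-out. We borrow from them the description of exits by a threshold on the initial position, which yields an equation for the aggregated rate involving the mass of active players. In those games the aggregated rate has one sign, and holdings earn no endogenous yield. Here we need two further facts. The discounted value of a staked token has a single peak in time, and the exit thresholds of two equilibria are ordered at the first time their relative price drifts meet. Defining equilibria through optimal trajectories, as we do, is standard under state constraints \cite{CC18}.

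\medskip
{\bf Organization of the paper}: Section \ref{sc2} recalls the model. The two theorems are stated and proved in Section \ref{sc3}. Section \ref{sc4} contains the consequences for long horizons and the counterexamples, and Section \ref{sc5} lists what remains open.

\medskip
{\bf Notations}: We write $\|f\|_\infty$ for the sup-norm on $[0,T]$, $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $\inf\emptyset=\infty$. The letter $C$ denotes a positive constant that may change from line to line.

\section{Problem formulation}
\label{sc2}

We start from the reduced control problem of \cite[Section 2]{Tang26}, in which the risk-free asset has been optimized out and only the expected price appears.

\subsection{The PoS model}
There are $K\ge2$ miners, whose initial stakes are described by a probability measure $m_0$ on $(0,\infty)$. The token supply is $N(t)$, of which $Z(t)$ is unstaked and $S(t)=N(t)-Z(t)$ is staked. The following is assumed throughout.
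\begin{itemize}[itemsep=3pt]
\item The horizon $T$, the discount rate $\beta$, the impact parameter $\eta$, the initial price $P_0$ and the initial stake $S_0=N(0)-Z(0)$ are positive.
\item $N\in\mathcal C^1([0,T])$ and $N'\ge0$.
\item The transaction cost $L\in\mathcal C^1(\mathbb R)$ is even, strictly convex and superlinear, with $L(0)=0$. Thus $\varphi:=(L')^{-1}$ is an odd increasing homeomorphism of $\mathbb R$.
\end{itemize}
An aggregated trading rate $\nu\in\mathcal C([0,T])$ determines $Z(t)=Z(0)-K\int_0^t\nu$. The expected price, the total stake and the staking yield are then
\begin{equation}
\label{eq:pSa}
p(t)=P_0+\eta K\int_0^t\nu(s)\,ds,\qquad S(t)=R(t)+\frac{p(t)}{\eta},\qquad a(t)=\frac{N'(t)}{S(t)},
\end{equation}
where $R(t):=S_0-P_0/\eta+N(t)-N(0)$ does not depend on $\nu$. We call $\nu$ {\em admissible} if $S>0$ and $p\ge0$ on $[0,T]$. The solution found in \cite{Tang26} is admissible for small $T$.

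\subsection{The mean field problem}
A miner with initial stake $x>0$ takes $p$ and $a$ as given. She chooses a rate $\mu\in L^1(0,T)$ to maximize
\[
J(\mu)=e^{-\beta T}p(T)X(T)-\int_0^Te^{-\beta t}\Big[p\mu+N'L\Big(\frac{\mu}{N'}\Big)\Big]dt,
\qquad X'=\mu+aX,\quad X(0)=x.
\]
Where $N'=0$, both $\mu$ and the cost are zero. We distinguish three rules at the boundary $X=0$.
\begin{itemize}[itemsep=3pt]
\item[(f)] {\em Free}: there is no restriction. This is the problem solved for small $T$ in \cite[Section 3]{Tang26}.
\item[(c)] {\em Constrained}: $X\ge0$ on $[0,T]$.
\item[(a)] {\em Absorbed}: $\mu=0$ after the first zero of $X$. This is the exit rule of the model as formulated in \cite[Section 2]{Tang26}.
\end{itemize}
Under (c) and (a) we always assume $N'>0$ on $[0,T]$.

\begin{tcolorbox}
{\bf Mean field problems $\Pf$, $\Pc$, $\Pa$.} An {\em equilibrium} is an admissible $\nu$ such that:
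\begin{enumerate}[itemsep=3pt]
\item given $(p,a)$ from \eqref{eq:pSa}, $m_0$-almost every $x$ has an optimal rate $\mu_x$ under the rule (f), (c) or (a) respectively;
\item $\nu=\int\mu_x\,m_0(dx)$.
\end{enumerate}
\end{tcolorbox}

The staking profile $m(t,\cdot)$ is the image of $m_0$ under $x\mapsto X_x(t)$, where $X_x$ is the optimal stake.

\subsection{Discounted variables}
Set
\[
E(t)=e^{\int_0^ta(s)ds},\qquad D(t)=e^{-\beta t}E(t),\qquad \pi=Dp,\qquad \xi=X/E.
\]
So $\pi(t)$ is the discounted value of one token staked from time $0$ to time $t$, rewards included. We have $\xi'=\mu/E$ and
\begin{equation}
\label{eq:J}
J=\pi(T)x+\int_0^T\Big[(\pi(T)-\pi)\xi'-e^{-\beta t}N'L\Big(\frac{E\xi'}{N'}\Big)\Big]dt.
\end{equation}
The derivative of the integrand in $\xi'$ is $\pi(T)-\lambda$, where $\lambda:=\pi+DL'(\mu/N')$. Equivalently,
\begin{equation}
\label{eq:mu}
\mu=N'\varphi(q-p),\qquad q:=\lambda/D.
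\end{equation}
Under (f), pointwise maximization in \eqref{eq:J} shows that the optimal rate is given by $\lambda\equiv\pi(T)$. The equilibria of $\Pf$ are therefore the admissible solutions of
\begin{equation}
\label{eq:fix}
\nu(t)=N'(t)\,\varphi\Big(p(T)e^{\int_t^T(a(s)-\beta)ds}-p(t)\Big),
\end{equation}
which is the fixed-point equation \cite[(3.7)]{Tang26}.

\section{Well-posedness of the mean field problem}
\label{sc3}

The first theorem removes the restriction on the horizon.

\begin{theorem}
\label{thm:exist}
Let $T>0$ be arbitrary.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Assume that $\varphi$ is Lipschitz, or that $P_0<\eta S_0$. Then $\Pf$ has an equilibrium, and so does $\Pc$ if $N'>0$.
\item If $L(x)=\rho x^2$ with $\rho>0$, then $\Pf$ has exactly one equilibrium.
\end{enumerate}
\end{theorem}

The second, which is our main result, also restores the exit of miners.

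\begin{theorem}
\label{thm:main}
Let $T>0$ be arbitrary and $L(x)=\rho x^2$ with $\rho>0$. Assume that
\begin{enumerate}[label={\rm(H\arabic*)},itemsep=3pt]
\item $N\in\mathcal C^2([0,T])$, $N'>0$ and $N''\le\beta N'$;
\item $P_0\le\eta S_0$;
\item $K\int x\,m_0(dx)=S_0$.
\end{enumerate}
Then $\Pa$ has exactly one equilibrium, which is also the only equilibrium of $\Pc$. In this equilibrium, let
\begin{equation}
\label{eq:ell}
\ell(t):=\int_0^t\frac{N'(s)p(s)}{2\rho E(s)}\Big(1-\frac{\pi(t)}{\pi(s)}\Big)ds,\qquad \tau_x:=\inf\{t:\ell(t)\ge x\}\wedge T.
\end{equation}
Then $X_x(t)>0$ if and only if $x>\ell(t)$, and
\begin{equation}
\label{eq:strategy}
\mu_x(t)=\frac{N'(t)}{2\rho}\Big(p(\tau_x)e^{\int_t^{\tau_x}(a-\beta)}-p(t)\Big)1_{\{t\le\tau_x\}},\qquad X_x(T)=E(T)\,(x-\ell(T))^+.
\end{equation}
\end{theorem}

Condition (H1) says that the discounted issuance $e^{-\beta t}N'(t)$ is positive and nonincreasing. Condition (H2) is the same as $R(0)\ge0$. Condition (H3) only says that the initial stakes add up to $S_0$; the measure $m_0$ may have atoms, unbounded support, and mass arbitrarily close to zero. In contrast with \eqref{eq:fix}, the strategy \eqref{eq:strategy} depends on the miner's stake, and small miners leave first.

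\subsection{The miner's problem for fixed $(p,a)$}
In this subsection $p$ and $a$ are arbitrary continuous functions, and $N'>0$. By \eqref{eq:mu}, $\xi'(t)$ is a strictly increasing function of $\lambda(t)$ that vanishes at $\lambda(t)=\pi(t)$.

\begin{lemma}
\label{lem:best}
Under the rule {\rm(c)}, each $x>0$ has a unique optimal rate. A feasible rate is optimal if and only if a version of $\lambda$ satisfies:
\begin{equation}
\label{eq:KKT}
\begin{gathered}
\lambda\text{ is bounded and nonincreasing on }[0,T],\quad\lambda(T)=\pi(T),\\
\text{and }\lambda\text{ is constant on every interval on which }\xi>0.
\end{gathered}
\end{equation}
For the optimal pair $(\xi_x,\lambda_x)$, this version is continuous, and
\begin{equation}
\label{eq:next}
\lambda_x(t)=\pi(\sigma_x(t)),\qquad\text{where }\sigma_x(t):=\inf\{s\ge t:\xi_x(s)=0\}\wedge T.
\end{equation}
In particular, $\pi(T)\le\lambda_x\le\|\pi\|_\infty$.
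\end{lemma}

\begin{proof}
Since $L$ is superlinear, a maximizing sequence is weakly relatively compact in $L^1$. The constraint is weakly closed, and $J$ is strictly concave and weakly upper semicontinuous. So there is a unique maximizer.

Suppose that \eqref{eq:KKT} holds. Then $\lambda(t)-\pi(T)=\gamma((t,T])$ a.e., for a finite nonnegative measure $\gamma$ carried by $\{\xi=0\}$. For any feasible $\tilde\mu$ with path $\tilde\xi$, concavity and Fubini's theorem give
\[
J(\tilde\mu)-J(\mu)\le\int_0^T(\pi(T)-\lambda)(\tilde\xi-\xi)'\,dt=-\int\tilde\xi\,d\gamma\le0.
\]

Conversely, let $\mu$ be optimal. Take sets $A_1,A_2$ of positive measure on which $\mu$ is bounded, with $\sup A_1\le\inf A_2$. For $\varepsilon>0$, feasibility is preserved if we add to $\xi'$ either $\varepsilon(1_{A_1}/|A_1|-1_{A_2}/|A_2|)$ or $\varepsilon1_{A_2}$. Differentiating at $\varepsilon=0$ gives
\[
\frac1{|A_1|}\int_{A_1}\lambda\ \ge\ \frac1{|A_2|}\int_{A_2}\lambda\ \ge\ \pi(T).
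\]
Hence $\lambda$ has a nonincreasing version with $\lambda(T)=\pi(T)$. If $\xi>0$ on a compact interval containing $A_1\cup A_2$, then small $\varepsilon<0$ is allowed in the first perturbation, and the first inequality is an equality. The same holds for the second if $\xi>0$ on $[\inf A_2,T]$. So $\lambda$ is constant on intervals where $\xi>0$. In particular it is constant near $0$, hence bounded, and \eqref{eq:KKT} follows.

At a zero $t<T$ of $\xi$ we have $\xi'(t-)\le0\le\xi'(t+)$, that is, $\lambda(t-)\le\pi(t)\le\lambda(t+)$. By monotonicity these are equalities. If $\xi(T)=0$, we get $\lambda(T-)=\pi(T)$ in the same way. Thus $\lambda$ is continuous and equals $\pi$ on $\{\xi=0\}\cup\{T\}$, which gives \eqref{eq:next}.
\end{proof}

Next we compare different miners, and vary the data.

\begin{lemma}
\label{lem:comp}
Under the rule {\rm(c)}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
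\item If $x<y$, then $0\le\xi_y-\xi_x\le y-x$.
\item If $\lambda_y(t)>\pi(t)$ for some $y$, then $\xi_x(t)>0$ for all $x$.
\item If $x_n\to x>0$, $(p_n,a_n)\to(p,a)$ uniformly, and $\varphi_n=(L_n')^{-1}\to\varphi$ locally uniformly, then the corresponding functions $\lambda_n$ converge uniformly to $\lambda_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that for all $x,y,t$,
\begin{equation}
\label{eq:order}
\xi_y(t)\ge\xi_x(t)\quad\Longrightarrow\quad\lambda_y(t)\le\lambda_x(t).
\end{equation}
Suppose that $\xi_y(t)\ge\xi_x(t)$ and $\lambda_y(t)>\lambda_x(t)$, and let $\sigma=\sigma_y(t)$. If $\sigma=t$, then also $\sigma_x(t)=t$, contradicting \eqref{eq:next}. So $\sigma>t$. On $[t,\sigma]$ the function $\lambda_y$ is constant, hence larger than $\lambda_x$, and so $\xi_y(\sigma)>\xi_x(\sigma)\ge0$. This forces $\sigma=T$ and $\lambda_y(T)>\lambda_x(T)$, which is false.

By \eqref{eq:order}, $(\xi_y-\xi_x)^2$ is nonincreasing, which gives (i). If $\xi_x(t)=0$, then \eqref{eq:order} gives $\lambda_y(t)\le\lambda_x(t)=\pi(t)$ for all $y$, which is (ii).

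For (iii), the $\lambda_n$ are monotone and uniformly bounded. By Helly's theorem, every subsequence has a further subsequence that converges pointwise on $[0,T]$. Along it the paths $\xi_n$ converge uniformly, by \eqref{eq:mu} and dominated convergence. The limit pair is feasible and satisfies \eqref{eq:KKT}, so it is $(\xi_x,\lambda_x)$. Finally, monotone functions that converge pointwise on $[0,T]$ to a continuous function converge uniformly.
\end{proof}

The absorbed problem reduces to the constrained one.

\begin{lemma}
\label{lem:abs}
The equilibria of $\Pa$ are exactly the equilibria of $\Pc$ in which, for $m_0$-almost every $x$, the path $\xi_x$ stays at zero once it gets there.
\end{lemma}

\begin{proof}
A rate feasible under (a) is feasible under (c). If $\mu$ is feasible under (c) and $0<\varepsilon<1$, then $(1-\varepsilon)\mu$ has the positive path $(1-\varepsilon)\xi+\varepsilon x$, so it is feasible under (a). Moreover, $J((1-\varepsilon)\mu)\ge(1-\varepsilon)J(\mu)+\varepsilon J(0)$. The two suprema are therefore equal. So a rate is optimal under (a) if and only if it is optimal under (c) and feasible under (a).
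\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}(i)}
We treat (f) and (c) together. Under either rule, $q_x=\lambda_x/D$ satisfies
\begin{equation}
\label{eq:qbound}
p(T)e^{\int_t^T(a-\beta)}\le q_x(t)\le\|\pi\|_\infty/D(t).
\end{equation}
We solve a truncated problem, and then show that the truncations are inactive. In Steps 1--3, $\varphi$ is Lipschitz with constant $c_\varphi$.

\smallskip\noindent
{\bf Step 1}. Let $M=P_0+\eta\|N'\|_\infty/\beta$ and $p_*=P_0e^{-\eta Kc_\varphi(N(T)-N(0))}$. Choose $\delta\in(0,S_0/2)$ so small that
\begin{equation}
\label{eq:delta}
p_*e^{-\beta T}\Big(\frac{S_0}{2\delta}\Big)^{1/(K\varphi(M))}\ge M.
\end{equation}
Let $\mathcal X=\{p\in\mathcal C([0,T]):p_*\le p\le M\}$. For $p\in\mathcal X$, put $S=R+p/\eta$ and $a=N'/\max(S,\delta)$, and let $q_x$ be given by the best response to $(p,a)$. By \eqref{eq:qbound}, $1/C\le q_x\le C$ uniformly in $x$ and $p$. Let $\hat p\in\mathcal C^1([0,T])$ solve the Lipschitz differential equation
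\[
\hat p'=\eta KN'h,\qquad h(t):=\int\varphi(q_x(t)-\hat p(t))\,m_0(dx),\qquad\hat p(0)=P_0.
\]
Since $h\ge-c_\varphi|\hat p|$, we have $\hat p\ge p_*$. So $p\mapsto\hat p\wedge M$ maps $\mathcal X$ into an equi-Lipschitz subset of $\mathcal X$. The map is continuous by Lemma \ref{lem:comp}(iii) (or by $\lambda_x\equiv\pi(T)$ under (f)), dominated convergence and Gr\"onwall's inequality. Schauder's theorem gives $p\in\mathcal X$ with $p=\hat p\wedge M$.

\smallskip\noindent
{\bf Step 2}. We show that $\hat p\le M$. Otherwise there is $t_0$ with $\hat p(t_0)>M$ and $\hat p'(t_0)>0$, so $h(t_0)>0$. As $q_x(T)=p(T)\le\hat p(T)$, we have $h(T)\le0$. Let $t_1$ be the first zero of $h$ after $t_0$. On $[t_0,t_1]$ we have $p=M$, hence $S>\|N'\|_\infty/\beta$ and $a<\beta$.

At each $t\in[t_0,t_1)$, some $y$ has $q_y(t)>\hat p(t)\ge p(t)$. By Lemma \ref{lem:comp}(ii), every $\lambda_x$ is then constant on $[t_0,t_1]$; under (f) this is automatic. So $q_x'=(\beta-a)q_x$ is bounded below on this interval by a positive constant independent of $x$. Since $\hat p'(t_1)=0$, all the functions $q_x-\hat p$ increase on a common left neighborhood of $t_1$. There $h\le h(t_1)=0$, a contradiction. Thus $p=\hat p$.

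\smallskip\noindent
{\bf Step 3}. We show that $S>\delta$. Otherwise let $t_1$ be the first time at which $S=\delta$. Since $S'=N'(1+Kh)\ge-K\varphi(M)N'$, we have for $t\le t_1$
\[
\int_t^Ta\ \ge\ \int_t^{t_1}\frac{N'}S\ \ge\ \frac1{K\varphi(M)}\log\frac{S(t)}\delta.
\]
If $t\le t_1$ and $S(t)\ge S_0/2$, then \eqref{eq:qbound} and \eqref{eq:delta} give $q_x(t)\ge M\ge p(t)$ for all $x$, so $S'(t)\ge0$. Hence $S\ge S_0$ on $[0,t_1]$, a contradiction. Therefore $a=N'/S$, and $\nu=N'h$ is an equilibrium.

\smallskip\noindent
{\bf Step 4}. Now let $L$ be general and $P_0<\eta S_0$, that is, $R(0)>0$. The costs $L(x)+x^2/n$ have Lipschitz inverse derivatives $\varphi_n$, with $|\varphi_n|\le|\varphi|$ and $\varphi_n\to\varphi$ locally uniformly. Steps 1--3 give equilibria with $0\le p_n\le M$, hence $S_n\ge R(0)$. By \eqref{eq:qbound} the corresponding $q_{n,x}$ are uniformly bounded, so the $p_n$ are equi-Lipschitz. Along a subsequence, $(p_n,a_n)\to(p,a)$ uniformly, with $p\ge0$ and $S\ge R(0)$. By Lemma \ref{lem:comp}(iii) (or directly under (f)) and dominated convergence, we can pass to the limit in
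\[
p_n(t)=P_0+\eta K\int_0^t\!\!\int N'\varphi_n(q_{n,x}-p_n)\,m_0(dx)\,ds.
\]
The limit is an equilibrium. \qed

\subsection{Quadratic costs and proof of Theorem \ref{thm:exist}(ii)}
For the rest of this section, $L(x)=\rho x^2$ and $\kappa:=\eta K/(2\rho)$. Consider an equilibrium of $\Pf$ or $\Pc$. By \eqref{eq:qbound} we have $q_x\ge0$, so $p'\ge-\kappa N'p$ and $p>0$. Define
\[
\Lambda:=\int\lambda_x\,m_0(dx),\qquad u:=\frac\Lambda\pi-1,\qquad\theta:=\frac{\pi'}\pi.
\]
Let $F(t):=m_0(\{x:\xi_x(t)>0\})$ under (c), and $F\equiv1$ under (f).

\begin{lemma}
\label{lem:ode}
The functions $\Lambda$ and $u$ are Lipschitz, $u(T)=0$, $F+u\ge0$, and
\begin{equation}
\label{eq:ode}
p'=\kappa N'pu,\qquad\theta=\kappa N'u+a-\beta,\qquad\Lambda'=(1-F)\pi',\qquad u'=-(F+u)\theta,
\end{equation}
where the last two identities hold a.e. Under {\rm(H3)}, we also have $K\int X_x\,m_0(dx)=S$.
\end{lemma}

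\begin{proof}
The first two identities follow from \eqref{eq:pSa} and \eqref{eq:mu}. Under (f), $\Lambda$ is a positive constant. Under (c), $\lambda_x$ is continuous, equals $\pi\in\mathcal C^1$ on the closed set $\{\xi_x=0\}$, and is locally constant off it. So $\lambda_x$ is Lipschitz with $\lambda_x'=\pi'1_{\{\xi_x=0\}}$ a.e., and Fubini's theorem gives the third identity. The fourth follows by differentiating $\Lambda/\pi$. Also $\Lambda(T)=\pi(T)$, and under (c) we have $F+u=\int_{\{\xi_x>0\}}(\lambda_x/\pi)\,m_0(dx)\ge0$. Finally, $K\int X_x\,m_0(dx)$ and $S$ both solve $Y'=K\nu+aY$, and they agree at $0$ under (H3).
\end{proof}

\begin{lemma}
\label{lem:two}
Consider two equilibria, indexed by $1$ and $2$, such that $w:=u_1-u_2$ has $w(0)>0$. Let $t_1\in(0,T]$ be the first zero of $w$. On $[0,t_1]$ we have $p_1\ge p_2$, $E_1\le E_2$, and
\begin{equation}
\label{eq:w}
w'\ge-Cw-(F_1-F_2)\theta_2\qquad\text{a.e.}
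\end{equation}
\end{lemma}

\begin{proof}
The zero exists because $w(T)=0$. On $[0,t_1]$, the formula $p_i(t)=P_0\exp\int_0^t\kappa N'u_i$ gives $p_1\ge p_2$. Hence $a_1\le a_2$, $E_1\le E_2$ and $\theta_2-\theta_1\ge-\kappa N'w$. Now \eqref{eq:w} follows from $F_1+u_1\ge0$ and
\[
w'=(F_1+u_1)(\theta_2-\theta_1)-\theta_2w-(F_1-F_2)\theta_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}(ii)]
Existence follows from (i). Take two equilibria, so that $F_1=F_2=1$. If $u_1(0)>u_2(0)$, then \eqref{eq:w} gives $w(t_1)\ge w(0)e^{-Ct_1}>0$, which is absurd. By symmetry, $u_1(0)=u_2(0)$. With $F=1$, \eqref{eq:ode} is a differential system for $(p,u)$ that is locally Lipschitz where $S>0$. So the two equilibria coincide.
\end{proof}

\subsection{The exit threshold}
Fix an equilibrium of $\Pc$. We first show that the miners are net buyers only when the yield exceeds the discount rate.

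\begin{lemma}
\label{lem:buy}
Under {\rm(H1)}, $u(t)>0$ implies $a(t)>\beta$.
\end{lemma}

\begin{proof}
Suppose that $u>0$ and $\beta S-N'\ge0$ at $t_0$, and let $t_1$ be the first zero of $u$ after $t_0$. On $(t_0,t_1)$,
\[
(\beta S-N')'=\beta N'-N''+\beta p'/\eta>0.
\]
So $\theta(t_1)=a(t_1)-\beta<0$. By \eqref{eq:ode}, $u$ is nondecreasing near $t_1$. This contradicts $u>0=u(t_1)$ on $[t_0,t_1)$.
\end{proof}

The next proposition says that $\pi$ has a single peak.

\begin{proposition}
\label{prop:peak}
Under {\rm(H1)} and {\rm(H2)}, there is $t_*\in[0,T]$ such that $\theta>0$ on $[0,t_*)$ and $\theta\le0$ on $(t_*,T]$.
\end{proposition}

\begin{proof}
Put $n=N''/N'\le\beta$ and $\omega=p/(\eta S)$. By (H2) we have $R\ge0$, so $0<\omega\le1$. From \eqref{eq:pSa} and \eqref{eq:ode},
\[
\frac{S'}S=a+\omega(\theta+\beta-a),\qquad a'=na-a\frac{S'}S.
\]
Differentiating $\theta=\kappa N'u+a-\beta$, which is Lipschitz, we get a.e.
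\[
\theta'=\big[n-\kappa N'(F+u)-a\omega\big]\theta+n\beta-a\big[(1-\omega)a+\omega\beta\big].
\]
Wherever $\theta>0$ we have $a>\beta$. This follows from Lemma \ref{lem:buy} if $u>0$, and from the formula for $\theta$ if $u\le0$. At such times the last two terms add up to at most $n\beta-\beta^2\le0$. Thus $\theta'\le C\theta$ a.e. on $\{\theta>0\}$. By Gr\"onwall's inequality, $\theta$ cannot become positive after it has been nonpositive.
\end{proof}

Let $b=N'p/(2\rho E)$, $B(t)=\int_0^tb$ and $W(t)=\int_0^tb/\pi$. Then $\xi_x'=b(\lambda_x/\pi-1)$, and the function $\ell$ in \eqref{eq:ell} satisfies
\begin{equation}
\label{eq:ellW}
\ell=B-\pi W,\qquad\ell'=-\pi'W,\qquad\ell(0)=0.
\end{equation}
Also let $G(l):=\int(x-l)^+m_0(dx)$ for $l\in\mathbb R$.

\begin{proposition}
\label{prop:exit}
Under {\rm(H1)--(H3)}, every path $\xi_x$ stays at zero once it gets there, and $\xi_x(t)>0$ if and only if $x>\ell(t)$. The formulas \eqref{eq:strategy} hold, $\theta\le0$ wherever $F<1$, and
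\begin{equation}
\label{eq:key}
G(\ell)-u\ell=\frac S{KE}-uB\qquad\text{on }[0,T].
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:ellW} and Proposition \ref{prop:peak}, $\ell\le0$ on $[0,t_*]$ and $\ell$ is nondecreasing on $[t_*,T]$. By \eqref{eq:next}, $\lambda_x\le\pi$ on $[t_*,T]$. If $\xi_x>0$ on $[0,t)$, then $\lambda_x$ is constant on $[0,t]$, and so
\begin{equation}
\label{eq:xi}
\xi_x(t)=x-\ell(t)+W(t)\big(\lambda_x(t)-\pi(t)\big).
\end{equation}
If $\xi_x$ has a first zero $\tau$, then \eqref{eq:xi} gives $\ell(\tau)=x>0$, so $\tau>t_*$. On $[\tau,T]$ we then have $\xi_x'\le0$, hence $\xi_x=0$, and also $\ell\ge x$. Conversely, suppose that $x\le\ell(t)$ and $\xi_x(t)>0$. Then $t>t_*$ and $\xi_x>0$ on $[0,t]$, so \eqref{eq:xi} gives $\xi_x(t)\le0$, a contradiction. This proves the first sentence.

The formulas \eqref{eq:strategy} now follow from \eqref{eq:mu}, \eqref{eq:next} and \eqref{eq:xi}. If $F(t)<1$, then $\ell(t)>0$, so $t>t_*$ and $\theta(t)\le0$. Finally, integrate \eqref{eq:xi} over $x>\ell(t)$. The other miners have $\xi_x(t)=0$ and $\lambda_x(t)=\pi(t)$, so Lemma \ref{lem:ode} gives $S/(KE)=G(\ell)+W\pi u$. Since $W\pi=B-\ell$, this is \eqref{eq:key}.
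\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We proceed in three steps.

\smallskip\noindent
{\bf Step 1}. By Theorem \ref{thm:exist}(i), $\Pc$ has an equilibrium. By Proposition \ref{prop:exit} and Lemma \ref{lem:abs}, $\Pc$ and $\Pa$ have the same equilibria, and each of them has the stated form. It remains to show that any two of them, indexed by $1$ and $2$, coincide. Constants below may depend on both.

\smallskip\noindent
{\bf Step 2}. We prove that $u_1(0)=u_2(0)$. Suppose that $u_1(0)>u_2(0)$. Let $w$ and $t_1$ be as in Lemma \ref{lem:two}, and put $\bar u=u_1(t_1)=u_2(t_1)$. We claim that $F_1\ge F_2$ near $t_1$.

If $\bar u>0$, then $u_1>0$ near $t_1$, so $F_1=1$ there by Lemma \ref{lem:comp}(ii).

If $\bar u\le0$, consider the convex function $\Psi(l)=G(l)-\bar ul$. At $t_1$ we have $E_1\le E_2$ and $B_1\ge B_2$ by Lemma \ref{lem:two}. We also have $S_1(t_1)>S_2(t_1)$, because $N'w>0$ on $[0,t_1)$. So \eqref{eq:key} yields
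\[
\Psi(\ell_1(t_1))>\Psi(\ell_2(t_1)).
\]
Since $F_i=m_0((\ell_i,\infty))$, the right derivative of $\Psi$ at $\ell_1(t_1)$ is $-(F_1+u_1)(t_1)\le0$. By convexity, $\Psi$ is nonincreasing on $(-\infty,\ell_1(t_1)]$, and therefore $\ell_2(t_1)>\ell_1(t_1)$. By continuity $\ell_2>\ell_1$ near $t_1$, which proves the claim.

Wherever $F_1>F_2$, we have $F_2<1$ and so $\theta_2\le0$. Thus \eqref{eq:w} gives $w'\ge-Cw$ a.e. on a left neighborhood of $t_1$. As $w>0$ there, we get $w(t_1)>0$, a contradiction. By symmetry, $u_1(0)=u_2(0)$.

\smallskip\noindent
{\bf Step 3}. We prove that $u_1\equiv u_2$. The mass $F$ need not be a continuous function of $\ell$, so we first eliminate it. The function
\[
\Gamma(l):=\int(l-x)^+m_0(dx)=\int_0^{l^+}m_0((0,y])\,dy
\]
is $1$-Lipschitz with $\Gamma(0)=0$. In each equilibrium, \eqref{eq:ode} and \eqref{eq:ellW} give $(\Gamma\circ\ell)'=(1-F)\ell'=-W\Lambda'$ a.e. Moreover $t/C\le W(t)\le Ct$ and $|\ell(t)|\le Ct^2$. Integration by parts, with no boundary term at $0$, gives
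\begin{equation}
\label{eq:Lambda}
\Lambda(t)=P_0(1+u(0))-\frac{\Gamma(\ell(t))}{W(t)}-\int_0^t\frac{\Gamma(\ell)W'}{W^2}\,ds.
\end{equation}
Write $[f]=|f_1-f_2|$, and set $d(t)=\max_{[0,t]}[u]$ and $I(t)=\int_0^td(s)\,ds$. Note that $I(t)\le t\,d(t)$. From $p=P_0\exp\int\kappa N'u$ we obtain in turn, at time $t$,
\[
[p]+[a]+[E]+[\pi]+[W']\le CI,\qquad[W]\le CtI,\qquad[\pi']\le Cd.
\]
By \eqref{eq:ellW}, $[\ell']\le Ct\,d$, and so $[\ell]\le CtI$. It follows that
\[
\Big[\frac{\Gamma(\ell)}W\Big]\le CI,\qquad\Big[\frac{\Gamma(\ell)W'}{W^2}\Big]\le\frac{CI}t\le Cd.
\]
By \eqref{eq:Lambda} and Step 2, $[\Lambda]\le CI$. Since $u=\Lambda/\pi-1$ and $I$ is nondecreasing, we get $d(t)\le C\int_0^td(s)\,ds$. Gr\"onwall's inequality gives $d\equiv0$. Hence $p_1=p_2$ and $\nu_1=\nu_2$. \qed

\section{Long horizons and counterexamples}
\label{sc4}

We now turn to the two statistics singled out in \cite{Tang26}, and then test the hypotheses of Theorem \ref{thm:main}.

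\subsection{Staking ratio and staking profile}
The bounds in the first corollary do not involve $T$. They show that the staking ratio $S/N=1-Z/N$ is $1+O(1/N(t))$, uniformly in the horizon.

\begin{corollary}
\label{cor:Z}
Under the assumptions of Theorem \ref{thm:main},
\[
\min\Big\{Z(0),\,N(0)-\frac{N'(0)}\beta\Big\}\le Z(t)<Z(0)+\frac{P_0}\eta\qquad\text{for }0\le t\le T.
\]
Assume further that $Z(0)\ge0$, $N'(0)\le\beta N(0)$, $P_0<\eta S_0$, and that $m_0$ is carried by $(0,x^*]$, where $x^*=S_0/K+(1-1/K)R(0)$. Then $0\le X_x\le S\le N$ on $[0,T]$ for all $x\le x^*$.
\end{corollary}

\begin{proof}
The upper bound on $Z$ is the inequality $p>0$. If $Z'(t)<0$, then $u(t)>0$. In that case Lemma \ref{lem:buy} and (H1) give $Z(t)>N(t)-N'(t)/\beta\ge N(0)-N'(0)/\beta$. This proves the lower bound.

Under the further assumptions we get $Z\ge0$, that is, $S\le N$. By Lemma \ref{lem:comp}(i), $\xi_x\le\xi_{x^*}\le\xi_y+x^*-y$ for $x,y\le x^*$. Integrating in $y$ gives $X_x\le S/K+(1-1/K)R(0)E$. Since $a\le N'/R=R'/R$, we have $R(0)E\le R\le S$.
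\end{proof}

Under these further assumptions, the equilibrium therefore remains one when the constraint $X\le N$ is added.

As in \cite{Tang26}, concentration is measured by the normalized Herfindahl--Hirschman index
\[
\mathcal H(t):=\frac{\int X_x(t)^2\,m_0(dx)}{\big(\int X_x(t)\,m_0(dx)\big)^2}.
\]
It is shown there that, on short horizons, net purchases lower $\mathcal H$ and net sales raise it. The next result gives a condition on the data under which concentration prevails.

\begin{corollary}
\label{cor:HHI}
In addition to the assumptions of Theorem \ref{thm:main}, let $P_0<\eta S_0$, and let $m_0$ have finite nonzero variance. Put $g(t)=e^{\beta t}/R(t)$ and $\kappa=\eta K/(2\rho)$. If
\begin{equation}
\label{eq:crit}
\int_0^Te^{\kappa N(t)}g'(t)\,dt>0,
\end{equation}
then $\ell(T)>0$ and $\mathcal H(T)>\mathcal H(0)$. Condition \eqref{eq:crit} holds whenever $R(T)<R(0)e^{\beta T}$.
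\end{corollary}

\begin{proof}
Suppose that $\ell(T)\le0$. Then $\ell\le0$ on $[0,T]$, so no miner exits and $\Lambda\equiv\pi(T)$. The function $z=\pi/\pi(T)=1/(1+u)$ solves $z'=\kappa N'(1-z)+(a-\beta)z$. Since $a-\beta\le N'/R-\beta=-g'/g$, we get
\[
\big(e^{\kappa N}g\,(z-1)\big)'\le-e^{\kappa N}g'.
\]
As $z(T)=1$, \eqref{eq:crit} gives $z(0)>1$, that is, $\pi(0)>\pi(T)$. By Proposition \ref{prop:peak}, $\pi\ge\pi(T)$ on $[0,T]$. Then \eqref{eq:ell} gives $\ell(T)>0$, a contradiction.

Let $G_2(l)=\int((x-l)^+)^2m_0(dx)$. By \eqref{eq:strategy}, $\mathcal H(0)$ and $\mathcal H(T)$ are the values of $G_2/G^2$ at $0$ and at $\ell(T)$. Here $G(\ell(T))>0$, because $S(T)>0$. For a.e. $l\in(0,\ell(T))$,
\[
\Big(\frac{G_2}{G^2}\Big)'(l)=\frac{2\big(m_0((l,\infty))\,G_2(l)-G(l)^2\big)}{G(l)^3}.
\]
This is nonnegative by the Cauchy--Schwarz inequality, and positive near $0$ because the variance is positive. So $\mathcal H(T)>\mathcal H(0)$.

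Finally, $g'$ has the sign of $\beta R-N'$, which is nondecreasing by (H1). So there is $t_0\in[0,T]$ with $(t-t_0)g'(t)\ge0$ on $[0,T]$. The integral in \eqref{eq:crit} is then at least $e^{\kappa N(t_0)}(g(T)-g(0))$.
\end{proof}

{\em Example}: The baseline parameters of \cite[Section 4]{Tang26} are $N(t)=100+5t$, $Z(0)=50$, $\beta=0.05$, $\eta=0.15$, $P_0=\rho=1$ and $K=10$. They give $\kappa=3/4$, $R(t)=130/3+5t$ and $x^*=44$. Let $m_0$ be any non-degenerate law on $(0,44]$ with mean $5$, such as a symmetric truncation of the Gaussian used there. Then Theorem \ref{thm:main} and both parts of Corollary \ref{cor:Z} apply for every $T$.

The integrand in \eqref{eq:crit} is a positive multiple of $(t-t_0)f(t)$, with $t_0=34/3$ and $f(t)=e^{3.8t}/R(t)^2$. Since $f'/f>3$, we have $(t-t_0)f(t)\ge f(t_0)(t-t_0)e^{3(t-t_0)}$. As $\int_{-\infty}^Use^{3s}ds>0$ for $U>1/3$, we conclude that $\mathcal H(T)>\mathcal H(0)$ for every $T\ge12$. So the decentralization observed with $T=2$ does not persist on long horizons.

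\subsection{Non-quadratic costs}
Uniqueness on all horizons does not extend to the whole class of costs in \cite[Theorem 3.1]{Tang26}.

\begin{proposition}
\label{prop:two}
There are data satisfying {\rm(H1)} and {\rm(H2)}, with $L$ smooth and $\varphi$ Lipschitz, for which each of $\Pf$, $\Pc$, $\Pa$ has at least two equilibria, whatever $m_0$ is.
\end{proposition}

\begin{proof}
Take $T=S_0=P_0=1$, $N'\equiv3$, $\beta=1/20$ and $\eta=1000$. Let $\psi$ be smooth and odd, with $\psi'$ between two positive constants, $\psi(10)\le1/10$ and $\psi(11)\ge10^4$. Define $L$ by $3\eta K\varphi=\psi$. For $y\in[1,100]$, solve
\[
p'=\psi(q-p),\qquad q'=\Big(\beta-\frac3S\Big)q,\qquad S=1+3t+\frac{p-1}{1000},\qquad p(0)=1,\quad q(0)=y.
\]
As long as $0\le p\le100$, we have $|S-1-3t|<0.1$, so $q>0$ and $q'<0$. It follows that the solution exists on $[0,1]$ with $p,q\in(0,y]$, and that
\[
\frac{q(1)}y\in e^{1/20}\Big[\frac{0.9}{3.9},\frac{1.1}{4.1}\Big]\subset[0.24,0.29].
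\]
For $y\le10$ we have $|p'|\le0.1$. Hence $q(1)<p(1)$ for $y=1$, and $q(1)>p(1)$ for $y=10$.

For $y=100$ we have $q\ge90$ on $[0,0.01]$. The price reaches $79$ on this interval, since otherwise $p'\ge10^4$ throughout it. Now $79>q(1)$, and $p'\ge\psi(q(1)-p)$ with $\psi$ Lipschitz. So $p$ stays strictly above $q(1)$ afterwards, and $q(1)<p(1)$.

By continuity, $q(1)=p(1)$ for some $y\in(1,10)$ and for some $y\in(10,100)$. Each gives an admissible solution $\nu=3\varphi(q-p)$ of \eqref{eq:fix}, and the two differ at $t=0$. At any zero of $q-p$ we have $(q-p)'=q'<0$, so $q>p$ on $[0,1)$. All miners therefore buy, and the optimum under (f) is feasible under (c) and (a).
\end{proof}

\subsection{A high initial price}
Without (H2), a small miner may want to sell everything and come back when the yield has risen. The exit rule forbids this, and equilibrium can fail to exist.

\begin{proposition}
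\label{prop:none}
Let $L(x)=x^2$, $N'\equiv1$, $\beta=\eta=1$, $K=2$, $P_0=e^2$ and $S_0=e^2-13/5$. Let $m_0$ put mass $\varepsilon$ at $\varepsilon$ and mass $1-\varepsilon$ at the point $y_\varepsilon$ determined by {\rm(H3)}. There is $\varepsilon_0>0$ such that $\Pa$ has no equilibrium if $0<\varepsilon\le\varepsilon_0$ and $T\ge1/\varepsilon_0$.
\end{proposition}

\begin{proof}
Suppose that equilibria exist along a sequence with $\varepsilon\to0$ and $T\to\infty$. By Lemma \ref{lem:abs} they are equilibria of $\Pc$. Here $\kappa=1$ and $S=t-13/5+p$. Since $u\ge-1$,
\[
p\ge e^{2-t},\qquad\pi\ge e^{2-2t},\qquad S\ge S_\infty:=t-\tfrac{13}5+e^{2-t}\ge\tfrac25.
\]
By Lemma \ref{lem:buy}, $p$ increases only when $S<1$, which requires $p<18/5$. Hence $p\le e^2$ and
\begin{equation}
\label{eq:tail}
\pi(t)\le\bar\pi(t):=e^2\exp\int_0^t\Big(\frac1{S_\infty}-1\Big)ds,\qquad\text{where }\bar\pi(t)\to0\text{ as }t\to\infty.
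\end{equation}
The large miners never reach zero, by Lemma \ref{lem:comp}(i) and because the stakes add up to $S>0$. So $\Lambda\le\bar\pi(T)+\varepsilon\sup\bar\pi\to0$. Consequently, locally uniformly in $t$,
\[
u\to-1,\qquad S\to S_\infty,\qquad\theta\to\theta_\infty:=\frac1{S_\infty}-2,\qquad\pi\to\pi_\infty:=e^2\exp\int_0^t\theta_\infty.
\]
The function $S_\infty$ is convex, with minimum $2/5$ at $t=2$. It exceeds $1$ at $t=1$, and exceeds $1/2$ at $t=3/2$ and $t=5/2$. So $\theta_\infty\le-1$ on $[0,1]$, $\theta_\infty<0$ outside $[3/2,5/2]$, and $\theta_\infty\le\theta_\infty(2)=1/2$. This gives $\pi_\infty\le e^{3/2}<5$ on $[1,\infty)$. In view of \eqref{eq:tail}, we have $\pi\le5$ on $[1,T]$ far enough along the sequence. Also $\pi\ge e^{1.8}>6$ on $[0,1/10]$.

If $\xi_\varepsilon>0$ on $[0,1]$, then $\lambda_\varepsilon\le5$ by \eqref{eq:next}. On $[0,1/10]$ this gives $\xi_\varepsilon'\le-p/(12E)\le-1/C$, with $C$ independent of $\varepsilon$ and $T$. That is impossible for small $\varepsilon$, since $\xi_\varepsilon(0)=\varepsilon$. So the small miners reach zero by time $1$, and they stay there by Lemma \ref{lem:abs}. Then $\pi=\lambda_\varepsilon$ is nonincreasing on $[1,T]$, which contradicts $\theta(2)\to1/2$.
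\end{proof}

\section{Conclusion and discussions}
\label{sc5}

The maximal horizon of well-posedness was asked for in \cite{Tang26}. For quadratic costs and admissible trading rates, there is no finite limit: existence and uniqueness hold on every horizon for the fixed-point equation \eqref{eq:fix}, and under (H1)--(H3) also when miners exit at zero. Propositions \ref{prop:two} and \ref{prop:none} show that the corresponding statements for general costs and prices are false.

Several questions remain. We do not know how far (H1) can be weakened, nor whether the equilibrium of $\Pc$ with quadratic costs is unique when miners re-enter. We have not treated the regime in which the cap $X\le N$ binds, or nonlinear terminal utilities.

\end{document}
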